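# Minimax Fairness without Transparency: The Exact Limit of Efficient Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard model of randomized strategic classification, agents see their acceptance probabilities and manipulate their features before the classifier is drawn. Diana, Sharifi-Malvajerdi and Vakilian observed that minimizing the worst group error is non-convex in this model. They turned to a transparent model, which reveals the draw first, and assumed a learning oracle.

We determine what efficient learners can guarantee in the standard model. Let $\mathrm{OPT}$ be the smallest worst-group error among all randomized classifiers. For costs of polynomial precision on an explicit feature set, we give a polynomial-time learner for any number of groups, with no learning oracle. Up to an arbitrarily small additive term, its worst-group error is at most $d\,\mathrm{OPT}\ln\frac{e}{d\,\mathrm{OPT}}$ when $d\,\mathrm{OPT}\le1$, where $d$ is a VC-type dimension of the costs. For separable costs and $\mathrm{OPT}<1/9$, the bound is $2\,\mathrm{OPT}\ln\frac{e}{4\,\mathrm{OPT}}$.

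Both curves are exact: below error $1/2$, improving either by any constant is NP-hard. When costs are written in binary, the problem above the curves is polynomial-time equivalent to mean-payoff games. In the transparent model, by contrast, error $1/2-\epsilon$ is NP-hard to achieve even when error $\epsilon$ is possible.

## 1 Introduction

A lender decides on loans using a certificate that applicants can buy. A loan is worth $1$. The certificate costs $0.98$ for a qualified group of applicants and $0.99$ for an unqualified group. Both can afford it, so every deterministic rule accepts both groups or neither. Drawing a rule at random and then announcing it does not help: some group still has error at least $1/2$.

Suppose instead that the lender accepts every certified applicant, and accepts the others with probability $0.015$. Now only the qualified applicants buy the certificate, and the worst group error is $1.5\%$. Uncertainty lets the lender use how much manipulation costs, whereas an announced rule can use only whether manipulation is affordable.

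Can such rules be learned efficiently? Diana, Sharifi-Malvajerdi and Vakilian (2024), henceforth DSV, introduced minimax group fairness to strategic classification and identified the obstacle, which they call the challenge of convexity. When agents respond to acceptance probabilities, error rates are non-convex in those probabilities. DSV restore convexity by revealing the draw before the agents move, which gives up rules like the lender's.

In this paper we work with the non-convex problem directly. Our starting point is that, under the pointwise maximum of two randomized classifiers, each agent receives exactly what she received under one of the two. Requirements on individual agents therefore survive taking maxima. Group averages do not survive, but they deteriorate by a bounded amount. We compute this amount and show that it is exactly the price of computational efficiency.

### 1.1 Summary of Contributions

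Define
$$\psi(s)=\int_0^1\min\Big(1,\frac st\Big)dt,\qquad \varphi(s)=2\int_0^{1/2}\min\Big(\frac12,\frac st\Big)dt .$$
Both functions are continuous and nondecreasing. We have $\psi(s)=s\ln(e/s)$ for $s\le1$, and $\varphi(s)=2s\ln\frac{e}{4s}$ for $s\le 1/4$.

- **An efficient learner.** For costs of dimension $d$, we learn a classifier with worst-group error at most $\psi(d(\mathrm{OPT}+\epsilon))+\epsilon$. The running time is polynomial in the sample size, the number of feature vectors, the cost precision and $1/\epsilon$ (Theorem 3.5).

- **Separable costs.** The same algorithm achieves $\varphi(\mathrm{OPT}+\epsilon)+\epsilon$ when $\mathrm{OPT}+\epsilon\le1/9$, and it extends to infinite feature spaces (Theorem 4.2). The costs of different groups need not be related in any way.

- **Matching hardness.** Below error $1/2$, beating either curve by any constant is NP-hard (Theorems 5.1 and 5.2). The learner may output any classifier, so changing the representation does not avoid these bounds.

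- **The role of precision.** With costs written in binary, the problem above the curves is equivalent to solving mean-payoff games (Theorem 6.1).

- **Transparency can make the problem harder.** In the transparent model, it is NP-hard to distinguish optimal error $\epsilon$ from optimal error $1/2-\epsilon$. This holds even for separable costs of dimension one (Theorem 5.3).

### 1.2 Related Work

**Strategic Classification.** Hardt et al. (2016) give an efficient learner for one separable cost and prove NP-hardness for general metrics. Anagnostides et al. (2026) prove hardness of finding local optima. Sundaram et al. (2023) introduce the strategic VC dimension.

Braverman and Garg (2020) show that randomization helps, through examples like the one above. They also characterize the one-dimensional rules that maximize accuracy net of manipulation costs. Geary and Gouk (2025) characterize when a mixture of two classifiers helps, and select mixtures by sampling. Ahmadi et al. (2023) and Hutton et al. (2026) study randomization in online learning. We know of no earlier efficient learner with a worst-group guarantee against all randomized classifiers in the standard model.

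**Fairness in Strategic Settings.** Minimax group fairness is studied by Martinez et al. (2020) and Diana et al. (2021). Hu et al. (2019) and Milli et al. (2019) study the effects of unequal manipulation costs. Zuo and Khalili (2026) use random thresholds to obtain individual fairness.

The closest work is DSV. For $G$ separable costs that satisfy a compatibility assumption, they learn a deterministic classifier in time $O(n^G)$. For general costs, they reduce the transparent problem to a weighted strategic risk minimization oracle. Their guarantees are additive, but they are relative to optima that can equal $1/2$ when $\mathrm{OPT}$ is near zero. We study their first objective, minimizing the worst group error.

**Techniques.** Solving max-closed constraints by descending from the top is due to Jeavons and Cooper (1995). Max-plus inequalities were connected to mean-payoff games by Möhring et al. (2004) and Akian et al. (2012); see also Bodirsky and Mamino (2015). Discarding features that individually cause too many errors is a classical way to learn from noisy data; see Kearns and Li (1993). Our rounding lemma uses the region construction of Alur and Dill (1994). Theorem 5.3 adapts the hardness of agnostically learning monomials (Feldman et al., 2009, 2012).

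## 2 Model and Preliminaries

An agent is a triple $(x,g,y)\in\mathcal X\times[G]\times\{0,1\}$ of features, group and label. We call her positive if $y=1$ and negative if $y=0$. Agents are drawn from a distribution $D$ with group conditionals $D_g$.

Moving from $x$ to $z$ costs $c_g(x,z)\ge0$, and every agent has a move of cost zero. The costs have *precision* $M$ if all their values are multiples of $1/M$. They are *separable* if $c_g(x,z)=\max(b_g(z)-a_g(x),0)$ for real functions with $a_g(\mathcal X)\subseteq b_g(\mathcal X)$.

In the standard model, a distribution over classifiers matters only through its acceptance probabilities. We therefore call any $f:\mathcal X\to[0,1]$ a *classifier*. An agent maximizes $f(z)-c_g(x,z)$ and breaks ties toward the cheaper move, as in Geary and Gouk (2025). We consider measurable classifiers that admit best responses. Under finite precision, every finitely valued classifier admits them.

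An *offer* is a pair $(w,z)\in[0,1]\times\mathcal X$. For an agent $i=(x_i,g_i,y_i)$, write $c_i(z)=c_{g_i}(x_i,z)$ and define the *rank*
$$\rho_i(w,z)=\big(w-c_i(z),\,-c_i(z)\big),$$
ordered lexicographically. The agent takes an offer $(f(z),z)$ of highest rank. We use the following facts throughout.

- Rank increases with $w$, and offers of equal rank have the same $w$.
- The chosen offer has rank at least $(0,0)$, while every offer $(0,z)$ has rank at most $(0,0)$.
- A move that costs $1$ or more is never chosen.

**Definition 2.1 (Strategic Error Rates).** Let $q_f(x,g)$ be the acceptance probability in the agent's chosen offer. Her *loss* is $|q_f(x,g)-y|$. Define
$$\ell_g(f)=\mathbb E_{(x,y)\sim D_g}|q_f(x,g)-y|,\qquad \mathrm{OPT}=\inf_f\max_g\ell_g(f).$$

The learner knows the costs and has an i.i.d. sample $S$ of size $n$. The part of $S$ in group $g$ is $S_g$, its size is $n_g$, and its empirical error is $\hat\ell_g$.

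### 2.1 Learning Theory Preliminaries

**Definition 2.2 (Dimension).** Let $\mathcal X_{g,y}$ be a set that almost surely contains the features of agents with group $g$ and label $y$. It may be taken to be $\mathcal X$, or to be empty if there are no such agents. Let $d_{g,y}$ be the largest VC dimension, over $t\in(0,1)$, of the class
$$\big\{\{x\in\mathcal X_{g,y}:|q_f(x,g)-y|>t\}: f\text{ a classifier}\big\}.$$
The *dimension* is $d=\max_g(d_{g,0}+d_{g,1})$.

Separable costs have $d_{g,y}\le1$, by Lemma 4.1. More generally, $d\le2k$ if every group consists of $k$ subpopulations, each with its own separable cost.

**Lemma 2.3 (Generalization).** With probability at least $1-\delta$, for all $f$ and $g$,
$$|\ell_g(f)-\hat\ell_g(f)|=O\Big(\sqrt{(d+\log(G/\delta))/n_g}\Big).$$

*Proof.* Condition on the group sizes and write $\ell_g(f)=\int_0^1\sum_y\Pr[\text{label}=y,\ \text{loss}>t]\,dt$. For fixed $t$ and $y$, these events form a class of VC dimension at most $d$. Its expected uniform deviation is $O(\sqrt{d/n_g})$ by the standard VC bound. Integrate over $t$, then apply the bounded differences inequality and a union bound over the groups. ∎

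### 2.2 Complexity Preliminaries

**Definition 2.4 (Gap Problem).** Fix rational constants $0<\lambda<\mu<1/2$. The input to $\mathrm{Gap}(\lambda,\mu)$ is a finite set $\mathcal X$, rational costs and a dataset $S$. The task is to distinguish two cases:

- some $f$ has $\max_g\hat\ell_g(f)\le\lambda$;
- every $f$ has $\max_g\hat\ell_g(f)>\mu$.

The dimension of an input is that of its empirical distribution.

A *max-atom system* is a set of inequalities $x_a\le\max(x_b,x_c)+k$, with integers $k$ written in binary. Taking floors shows that real and integer solvability coincide.

**Theorem 2.5 (Möhring et al., 2004; see also Bezem et al., 2008).** Deciding solvability of max-atom systems is polynomial-time equivalent to determining the winner of a mean-payoff game.

**Theorem 2.6 (Smooth Label Cover; Feldman et al., 2012; see Ghoshal and Saket, 2019, Theorem 2.6).** Fix an even integer $L$, an integer $J\ge1$ and $\xi>0$. There are finite sets of colors $\Sigma,\Sigma'$ for which the following problem is NP-hard.

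The input is an $L$-uniform hypergraph with maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e$. For every vertex $v$ and all $\sigma\ne\sigma'$, a random hyperedge $e\ni v$ has $\pi_{e,v}(\sigma)=\pi_{e,v}(\sigma')$ with probability at most $1/J$. The task is to distinguish two cases:

- **Yes:** some coloring of the vertices by $\Sigma$ makes the $L$ projected colors equal on every hyperedge.
- **No:** under every coloring, the $L$ projected colors are pairwise distinct on all but at most a $\xi$ fraction of the hyperedges.

Our reductions use *probes*. A probe is a group with one agent, who has listed costs for some features and cost $1$ for the rest. At least one listed feature is free. A probe has dimension one. Its cost is separable: let $a_g=b_g$ be the cost list, and place the agent at a free feature.

## 3 General Cost Functions: An Efficient Learner without an Oracle

Fix a sample $S$, costs of precision $M$, an integer $m\ge2$ and a target error $\lambda$. Let
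$$K=Mm(n+1),\qquad \Gamma=\{0,\tfrac1K,\dots,1\},\qquad T=\{\tfrac1m,\dots,\tfrac{m-1}m\}.$$
Best responses are discontinuous, so ordinary rounding can change them. The following rounding does not.

**Lemma 3.1 (Sufficiency of the Grid).** For every classifier there is a $\Gamma$-valued classifier that changes the acceptance probability of each agent in $S$ by less than $1/m$.

*Proof.* Set $f$ to zero outside the at most $n$ features chosen by the sample. Every chosen offer remains best.

Write each $Mm\,f(z)$ as an integer plus a fractional part. Replace the distinct nonzero fractional parts, in increasing order, by $\frac1{n+1},\frac2{n+1},\dots$. This preserves the sign of $f(z)-f(z')-j/M$ for all $z,z'$ and all integers $j$. It therefore preserves every comparison between offers. Each value moves by less than $1/(Mm)$. ∎

The algorithm starts by accepting everyone. It then lowers any offer that would, by itself, force some group above the target.

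Let $f$ be $\Gamma$-valued. For $i\in S$ and $t\in T$, define
$$W_{i,t}(f)=\max\big\{\rho_i(w,z): z\in\mathcal X,\ w\in\Gamma,\ w\le f(z),\ |w-y_i|\le t,\ \rho_i(w,z)\ge(0,0)\big\},$$
with $\max\emptyset=-\infty$. This is the best rank that a classifier below $f$ can give agent $i$ while keeping her loss at most $t$.

An offer $(w,z)$ *traps* the pair $(i,t)$ under $f$ if $\rho_i(w,z)>W_{i,t}(f)$. The offer is *safe under $f$* if, for every $g$, it traps at most $\lambda mn_g$ pairs in $S_g\times T$. The classifier $f$ is *safe* if all its offers $(f(z),z)$ are safe under $f$.

Trapping has two basic properties.

**(T1)** Lowering $w$, raising $f$ or raising $t$ never creates a trap.

**(T2)** If agent $i$ has loss greater than $t$ under $f$, her chosen offer traps $(i,t)$. Otherwise, no offer of $f$ traps $(i,t)$.

The first is immediate. For the second, $W_{i,t}(f)$ is at most the rank of her chosen offer. Since equal ranks have equal $w$, equality holds exactly when her loss is at most $t$.

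> **Algorithm 1: Descending Offers**
>
> **Input:** sample $S$, costs, $m$, $\lambda$.
>
> Set $f_0\equiv1$. For $s=0,1,2,\dots$:
> 1. For each $z$, let $f_{s+1}(z)$ be the largest $w\in\Gamma$ such that $(w,z)$ is safe under $f_s$. If there is none, fail.
> 2. If $W_{i,t}(f_{s+1})=W_{i,t}(f_s)$ for all $i$ and $t$, output $f_{s+1}$.

**Lemma 3.2 (Correctness).** Every $\Gamma$-valued $f$ with $\max_g\hat\ell_g(f)\le\lambda$ is safe. Algorithm 1 outputs the pointwise greatest safe classifier if a safe classifier exists, and fails otherwise. It runs for $O(nmKM)$ rounds.

*Proof.* By (T2), an offer of $f$ traps an agent at no more levels than $m$ times her loss. This gives the first claim.

By (T1) and induction, the sequence $f_s$ is nonincreasing. Suppose $f'$ is safe and $f'\le f_s$. Every offer of $f'$ is then safe under $f_s$, so the round does not fail and $f'\le f_{s+1}$. Safety under $f$ depends only on the values $W_{i,t}(f)$, so any output is safe.

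Finally, each $W_{i,t}$ is nonincreasing and takes $O(KM)$ possible values. ∎

Safety limits the harm done by each offer separately. We next show that, if many offers harm different agents, those agents can be shattered.

**Lemma 3.3 (Traps → Shattering).** Let $t\le t'$ be in $T$, and let $i_1,\dots,i_r$ have the same group and label. Suppose that, under $f$, each offer $(f(z_j),z_j)$ traps $(i_j,t')$ but traps no $(i_k,t)$ with $k\ne j$. Then for every $I\subseteq[r]$, some classifier gives $i_j$ loss greater than $t'$ for $j\in I$, and loss at most $t$ for $j\notin I$.

*Proof.* For $r=1$, use the constant classifiers $0$ and $1$. For $r\ge2$, each $W_{i_j,t}(f)$ is finite. Let $(w_j,z_j')$ attain it.

Let $f_I$ be the least nonnegative function with $f_I(z_j')\ge w_j$ for all $j$ and $f_I(z_k)\ge f(z_k)$ for all $k\in I$. Then $f_I\le f$.

If $j\in I$, then $(f(z_j),z_j)$ is an offer of $f_I$. It still traps $(i_j,t')$ under $f_I$ by (T1), so the loss exceeds $t'$ by (T2).

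If $j\notin I$, the offer that $i_j$ chooses has rank at least $W_{i_j,t}(f)$. If it is some $(w_k,z_k')$, her loss is at most $t$, because the labels agree. Otherwise it has the form $(0,z)$, or $(f(z_k),z_k)$ with $k\ne j$. Its rank is then at most $W_{i_j,t}(f)$, and hence equal to it. Its value is therefore $w_j$, and her loss is again at most $t$. ∎

**Lemma 3.4 (Safety → Fairness).** Every safe $f$ satisfies $\max_g\hat\ell_g(f)\le\psi(d\lambda)+1/m$.

*Proof.* Fix $g$, $y$ and $t\in T$. Among the agents of $S_g$ with label $y$, let $B$ be those with loss greater than $t$. Let $C_z$ be those that $(f(z),z)$ traps at level $t$. By (T2), $B=\bigcup_zC_z$. Each member of $C_z$ is trapped at $mt$ or more levels, so $|C_z|\le\lambda n_g/t$.

Take a minimal subcover of $B$. Each of its sets contains an agent who belongs to none of the others. Lemma 3.3 with $t'=t$ shatters these agents, so the subcover has at most $d_{g,y}$ sets.

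Summing over $y$, the fraction of $S_g$ with loss greater than $t$ is at most $\min(1,d\lambda/t)$. Therefore
$$\hat\ell_g(f)\le\frac1m+\frac1m\sum_{t\in T}\min\Big(1,\frac{d\lambda}t\Big)\le\frac1m+\psi(d\lambda).\qquad∎$$

The learner sets $m=\lceil5/\epsilon\rceil$, runs Algorithm 1 for $\lambda=0,\frac1m,\dots,1$, and returns the first output $\hat f$. It does not need to know $d$.

**Theorem 3.5 (Guarantees of Algorithm 1).** Suppose the costs have precision $M$ and dimension $d$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$,
$$\max_g\ell_g(\hat f)\le\psi\big(d(\mathrm{OPT}+\epsilon)\big)+\epsilon,$$
provided that
$$\min_gn_g=\Omega\Big(\frac{d+\log(G/\delta)}{\epsilon^2}\Big).$$
For finite $\mathcal X$, the running time is $\mathrm{poly}(n,|\mathcal X|,M,1/\epsilon)$.

*Proof.* By Lemma 2.3, we may assume that all empirical errors are within $\epsilon/5$ of the true errors. Take a classifier within $\epsilon/5$ of $\mathrm{OPT}$ and round it by Lemma 3.1. By Lemma 3.2, the first successful target $\hat\lambda$ satisfies
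$$\hat\lambda\le\mathrm{OPT}+\frac{2\epsilon}5+\frac2m\le\mathrm{OPT}+\epsilon-\frac1m.\tag{1}$$
Now apply Lemma 3.4 and pass back to the true errors. Each round takes polynomial time by enumeration. ∎

**Overlapping groups.** This section does not use that the protected groups are disjoint, or that their members share a cost function. The theorem therefore holds for intersecting groups, with the dimension measured on the agents of each group.

**Infinite dimension.** Suppose only that each class $\{q_f(\cdot,g)\}$ has fat-shattering dimension at most $\mathrm{fat}(\gamma)<\infty$ at every margin $\gamma$. This condition characterizes distribution-free uniform convergence (Alon et al., 1997). For $t,2t\in T$, every safe $f$ then satisfies
$$\hat\ell_g(f)\le2t+4\lambda\,\mathrm{fat}(t/2)/t .$$

To see this, let $B$ be the agents of $S_g$ with a given label and loss greater than $2t$. Draw an arc $j\to i$ when $j$'s chosen offer traps $(i,t)$. Out-degrees, including loops, are at most $\lambda n_g/t$. If $B$ is nonempty, Turán's theorem gives at least $|B|t/(2\lambda n_g)$ agents with no arcs between them. Lemma 3.3 shatters them with margin $t/2$, which gives the bound.

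Thus, whenever uniform convergence holds, the guarantee of the same algorithm tends to zero with $\mathrm{OPT}$ and $\epsilon$.

## 4 Separable Costs: A Sharper Guarantee for Any Number of Groups

For an agent $i$ in group $g$, write $a_i=a_g(x_i)$.

**Lemma 4.1 (Single Crossing).** Let $i,j$ share a separable cost, with $a_j\le a_i$, and let $w<v$. If $i$ ranks $(w,z')$ above $(v,z)$, then so does $j$. Consequently, $q_f(x,g)$ is nondecreasing in $a_g(x)$.

*Proof.* An agent ranks $(w,z')$ above $(v,z)$ exactly when her costs satisfy $c(z)-c(z')\ge v-w>0$. This forces $b_g(z)>b_g(z')$. In that case $\max(b_g(z)-a,0)-\max(b_g(z')-a,0)$ is nonincreasing in $a$. ∎

Theorem 3.5 therefore applies with $d=2$. Single crossing also couples the two kinds of error, which gives a better bound.

**Theorem 4.2 (Algorithm 1: Separable Costs).** Suppose the costs are separable with precision $M$, and $\mathrm{OPT}+\epsilon\le1/9$. If $\min_gn_g=\Omega(\log(2G/\delta)/\epsilon^2)$, then with probability at least $1-\delta$,
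$$\max_g\ell_g(\hat f)\le\varphi(\mathrm{OPT}+\epsilon)+\epsilon .$$
For arbitrary $\mathcal X$, the learner uses $\mathrm{poly}(n,M,1/\epsilon)$ arithmetic operations and best responses to deterministic classifiers of the form $\prod_g\mathbb 1[b_g(z)\ge\theta_g]$.

For example, if the $b_g$ are linear functions on a polytope, rounded down to multiples of $1/M$, each best response is a linear program.

*Proof.* Let $\lambda'=\lambda+1/m\le1/9$. We show that every safe $f$ satisfies
$$\hat\ell_g(f)\le\varphi(\lambda').\tag{2}$$
The error guarantee then follows from (1) and Lemma 2.3.

*Step 1: one offer traps agents of both labels.* Fix $g$, and write $q_i$ for the acceptance probability of agent $i\in S_g$. Let $v$ be a value taken by some $q_j$. Among the features chosen by agents who receive $v$, let $z$ minimize $b_g$. Then $(v,z)$ is a best offer for all these agents.

We claim that $(v,z)$ traps:

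- each negative $i$ with $q_i\ge v$, at all levels $t<v$;
- each positive $i$ with $q_i\le v$, at all levels $t<1-v$.

For $q_i=v$, this is (T2). For the other cases, note that $j$ ranks $(v,z)$ above every $(w,z')$ with $w\le f(z')$ and $w\ne v$. If $q_i>v$, then $a_i>a_j$, and Lemma 4.1 shows that $i$ does the same whenever $w<v$. If $q_i<v$, then $a_i<a_j$, and $i$ does the same whenever $w>v$. This proves the claim.

At least $mv-1$ levels lie below $v$, and at least $m(1-v)-1$ lie below $1-v$. Safety therefore gives
$$v\Pr_{S_g}[y=0,\ q\ge v]+(1-v)\Pr_{S_g}[y=1,\ q\le v]\le\lambda'.$$

*Step 2: integration.* For $t\in[0,1]$, put $N(t)=\Pr_{S_g}[y=0,q>t]$ and $P(t)=\Pr_{S_g}[y=1,q\le t]$. Then $\hat\ell_g(f)=\int_0^1(N+P)\,dt$. Moreover,
$$tN(t)+(1-t)P(t)\le\lambda'\quad\text{for all }t.$$
Between consecutive attained values, $N$ and $P$ are constant, so this follows by interpolating Step 1. Outside the range of attained values, one term vanishes and the nearest attained value gives the bound.

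Let $\alpha$ be the fraction of negative agents, and let $P_0=P(2\lambda')$. On $[0,2\lambda']$ we have $N+P\le\alpha+P_0$. On $[2\lambda',1/2]$ we have $N+P\le\lambda'/t-P_0(1-2t)/t$, since $P$ is nondecreasing. Hence
$$\int_0^{1/2}(N+P)\,dt\le2\lambda'\alpha+\lambda'\ln\frac1{4\lambda'}+P_0\Big(1-2\lambda'-\ln\frac1{4\lambda'}\Big).$$
The last bracket is negative for $\lambda'\le1/9$. By symmetry, the integral over $[1/2,1]$ is at most $2\lambda'(1-\alpha)+\lambda'\ln\frac1{4\lambda'}$. Adding the two bounds proves (2).

*Step 3: implementation.* Fix $w$. The features $z$ for which $(w,z)$ does not trap $(i,t)$ form a set $\{b_{g_i}(z)\ge\theta\}$, where $\theta\in[-\infty,\infty]$ is computed from $W_{i,t}$. Taking an order statistic within each group gives
$$\{f_{s+1}\ge w\}=\{z:b_g(z)\ge\theta_{g,w}\text{ for all }g\}.$$
The algorithm stores these thresholds. The new values $W_{i,t}$ require only the cheapest cost at which each agent can reach each such set. Since costs of $1$ or more are irrelevant, this is a best response computation. Failure is also easy to detect, because $(0,z)$ traps exactly the pairs with $W_{i,t}=-\infty$, whatever $z$ is. ∎

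## 5 Hardness: Both Guarantees Are Exact

**Theorem 5.1 (General Costs).** For every $d\ge1$, if $\mu<\psi(d\lambda)$, then $\mathrm{Gap}(\lambda,\mu)$ is NP-hard for inputs of dimension at most $d$ and constant precision. For $d=1$, the costs can be taken to be separable.

**Theorem 5.2 (Separable Costs).** If $\mu<\varphi(\lambda)$, then $\mathrm{Gap}(\lambda,\mu)$ is NP-hard for separable costs of constant precision.

A learner can be run on the empirical distribution of an input, and its output can be checked. A polynomial-time learner that improved on either curve would therefore imply $\mathrm{NP}=\mathrm{RP}$.

Splitting each group by label turns the objective into the largest false positive or false negative rate. For separable costs this gives $d=1$, so the exact curve for that objective is $\psi$.

The idea of both reductions is as follows. On a No instance, a classifier with small error must keep many colors active on one hyperedge. We build groups that tolerate each color separately, but suffer the full integral $\psi$ or $\varphi$ from all of them together. The difficulty is that the classifier might omit the intermediate acceptance probabilities. We force these one at a time, using the error accumulated at earlier levels.

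### 5.1 The Common Construction

Take an instance of Theorem 2.6 with $J=1$ and $\xi=1/2$. The constants $L$, $m$ and $\eta\le\frac1{2m}$ are chosen below. The features are:

- two special features $\bot$ and $\top$;
- a feature $u_{v,\sigma}$ for each vertex $v$ and each $\sigma\in\Sigma$;
- a feature $h_{e,\tau,k}$ for each hyperedge $e$, each $\tau\in\Sigma'$ and each $1\le k<m$.

When $e$ is fixed, write $H(\tau,k)=\{h_{e,\tau,k}\}$ for $k<m$, and
$$H(\tau,m)=\{u_{v,\sigma}:v\in e,\ \pi_{e,v}(\sigma)=\tau\}.$$
Let $F(\tau,k)$ be the maximum of $f$ on $H(\tau,k)$, or zero if that set is empty.

We include three kinds of probes.

1. For each $v$, a positive probe has $\bot$ free and every $u_{v,\sigma}$ at cost $1-\eta$.
2. For each $h=h_{e,\tau,k}$, a positive probe has $h$ free and $\top$ at cost $1-k/m-\eta$.
3. For each such $h$, a negative probe has $\bot$ free and $h$ at cost $k/m$.

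**Yes instances.** Let $\sigma(\cdot)$ be the promised coloring, with common projection $\tau_e$ on $e$. The *intended classifier* is $1$ on $\top$ and on each $u_{v,\sigma(v)}$, is $k/m$ on each $h_{e,\tau_e,k}$, and is zero elsewhere. Every probe has error zero. On a hyperedge $e$, we have $F(\tau_e,k)=k/m$, and $F(\tau,k)=0$ for $\tau\ne\tau_e$.

**No instances.** Suppose every probe has error at most $\mu<1/2$. Probe 3 gives $f(\bot)\le\mu$, so probe 1 must move. Hence $f(\bot)<\eta$, and every $v$ has a color $\sigma(v)$ with $f(u_{v,\sigma(v)})>1-\eta$.

Some hyperedge $e$ has $L$ distinct projections under this coloring. Fix it, and call these $L$ colors *live*. Then
$$F(\tau,m)>1-\eta\ \text{ for live }\tau,\qquad F(\tau,k)<k/m+\eta\ \text{ for all }\tau,k.\tag{3}$$
To see the upper bound for $k<m$, consider two cases. If $f(h)<1-\mu$, probe 2 must move, which gives the bound. Otherwise $f(h)>\mu$, so probe 3 must stay, and $f(h)\le f(\bot)+k/m$.

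We describe the remaining groups by placing features on a line. Each agent sits at a placed feature, moves left for free, and pays the distance to move right. This is a separable cost. Unmentioned features are placed at $2m$, out of reach. All masses are rational constants, and there are constantly many groups per hyperedge, so the reductions have polynomial size.

### 5.2 Proof of Theorem 5.1

Choose $m$ with $2/m<\psi(d\lambda)-\mu$. Put $\eta=\frac1{2m}$, $L=2dm$ and $s_k=\min(1,d\lambda m/k)$. Then
$$\frac1m\sum_{k=1}^{m-1}s_k-\eta\ge\psi(d\lambda)-\frac1m-\eta>\mu.\tag{4}$$

A *ladder* of height $j\in[m-1]$ with colors $\tau_1,\dots,\tau_j$ places:

- $\bot$ at position $0$;
- $H(\tau_k,k)$ at position $k$, for $1\le k\le j$;
- $H(\tau_j,m)$ at position $j+1-j/m$.

Its agents are negative and sit at positions $0,\dots,j$, with a fraction $s_k$ at positions $k$ or higher.

For each hyperedge, each $j$ and each sequence of $dj$ distinct colors, we form a group from $d$ ladders of height $j$ and equal mass. Each agent pays according to her own ladder. Agents at $\bot$ can afford nothing else in any ladder, so we assign them to the first. By Lemma 4.1, a shattered set has at most one agent per ladder. The group has only one label, so its dimension is at most $d$.

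*Yes instances.* Under the intended classifier, the group's error is zero unless $\tau_e$ is the color $\tau_k$ of one ladder. In that case, the agents of that ladder at positions $k$ or higher receive $k/m$, and all others receive zero. If $k=j$, moving right yields a tie, so they stay. The error is $s_kk/(dm)\le\lambda$.

*No instances.* Suppose all groups have error at most $\mu$. Call a live color *bad at level $j$* if $F(\tau,j)\le j/m-\eta$. We show by induction that fewer than $d$ colors are bad at each level $j<m$.

Suppose $d$ colors are bad at level $j$, and use them as the top colors of $d$ ladders. Fill the lower positions with other distinct live colors that are not bad at any lower level. There are enough of these, because $L=2dm$.

An agent at position $k<j$ receives at least $k/m-\eta$. For an agent at position $j$, every free feature has value at most $j/m-\eta$, by (3) and badness. Moving to $H(\tau_j,m)$ gives her utility greater than $j/m-\eta$. She therefore moves and receives more than $1-\eta$. The group's error is at least
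$$\frac1m\sum_{k<j}s_k+s_j\Big(1-\frac{j-1}m\Big)-\eta\ \ge\ \frac1m\sum_{k=1}^{m-1}s_k-\eta .$$
By (4), this exceeds $\mu$, which completes the induction.

At least $dm$ live colors are thus bad at no level. Use them to build $d$ ladders of height $m-1$. Every agent at position $k$ receives at least $k/m-\eta$, so (4) gives a final contradiction. ∎

The proof of Theorem 5.2 places a negative ladder and a positive ladder on the same line and raises them alternately. It appears in Appendix A.

### 5.3 The Transparent Model

In the transparent model, agents respond to the deterministic classifier that is drawn, and each group's error is averaged over the draw. The optimum of this model can be smaller or larger than $\mathrm{OPT}$. It admits no efficient guarantee like those above.

**Theorem 5.3 (Transparent Model).** For every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish transparent minimax error at most $\epsilon$ from transparent minimax error at least $1/2-\epsilon$. This holds even when every group is a probe with costs in $\{0,1\}$.

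The proof appears in Appendix A. The theorem is consistent with DSV's oracle-efficient algorithms: when all classifiers are allowed, it shows that their oracle does NP-hard work.

In the standard model, groups that are probes incur no approximation factor at all. By (T2), a safe classifier gives each probe loss at most $\lambda+1/m$.

## 6 Costs in Binary: An Equivalence with Mean-Payoff Games

Algorithm 1 is polynomial in $M$. The next theorem identifies what is needed to make the learner polynomial in $\log M$.

**Theorem 6.1.** Consider $\mathrm{Gap}(\lambda,\mu)$ with costs written in binary, in either of two settings:

- dimension at most $d$, with $\mu>\psi(d\lambda)$;
- separable costs, with $\lambda<1/9$ and $\mu>\varphi(\lambda)$.

In both, the problem is polynomial-time Turing equivalent to mean-payoff games. Moreover, for finite $\mathcal X$, the output of Algorithm 1 can be computed in time $\mathrm{poly}(n,|\mathcal X|,m,\log M)$ with an oracle for these games.

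*Proof.* **Reduction to games.** Take $m$ to be a large constant. By Lemmas 3.1, 3.2 and 3.4 and inequality (2), it suffices to decide whether a safe classifier exists for the target $\lambda+1/m$. We show how to find the greatest safe classifier for any target $\lambda$.

For a triple $(i,t,z')$, consider the values $w\in\Gamma$ with $|w-y_i|\le t$ and $\rho_i(w,z')\ge(0,0)$. They form an interval $[\mathrm{lo}_{itz'},\mathrm{hi}_{itz'}]$ of the grid. Discard the triple if this interval is empty.

For grid values, $\rho_i(v,z)\le\rho_i(w,z')$ is equivalent to $v\le w+\Delta_i(z,z')$, where
$$\Delta_i(z,z')=c_i(z)-c_i(z')-\tfrac1K\mathbb 1[c_i(z)<c_i(z')].$$
Thus $(f(z),z)$ does not trap $(i,t)$ exactly when
$$f(z)\le\max_{z':\,f(z')\ge\mathrm{lo}_{itz'}}\big\{\min(f(z'),\mathrm{hi}_{itz'})+\Delta_i(z,z')\big\}.\tag{5}$$
Let $r_g=(m-1)n_g-\lfloor\lambda mn_g\rfloor$. Safety says that, for each $z$ and each $g$ with $r_g\ge1$, the value $f(z)$ is at most the $r_g$-th largest right side of (5) over $S_g\times T$.

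Maintain a set of *active* triples, initially all those not discarded. Take the maximum in (5) over the active triples, ignoring the condition involving $\mathrm{lo}$. If fewer than $r_g$ of the maxima are nonempty, the system is infeasible. Otherwise, a sorting network expresses the order statistic as a polynomial-size circuit of minima and maxima.

Introduce a variable for each gate, bounded above by the gate's value, and a reference variable for the constants. After scaling by $K$, these constraints and $0\le f\le1$ form a max-atom system. Its integer solutions with reference value zero are closed under maxima. Binary search on each coordinate, using Theorem 2.5, finds the greatest solution $f$ or shows that there is none.

Now deactivate every triple with $f(z')<\mathrm{lo}_{itz'}$, and repeat. By induction, every safe classifier solves the current system. It therefore lies below $f$ and uses no deactivated triple in (5). In particular, infeasibility means that no safe classifier exists. When no triple is deactivated, $f$ is itself safe. There are at most $nm|\mathcal X|$ repetitions.

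**Reduction from games.** Take a max-atom system with $r$ variables. Let $B=1+\sum|k|$, summed over its inequalities, and let $\eta=\lambda/B$. Create features $l_a,h_a$ for each variable, and the following probes.

1. A negative probe has $l_a$ free, and a positive probe has $h_a$ free.
2. A positive probe has $l_a$ free and $h_a$ at cost $1-\lambda-\eta/(r+1)$.
3. For each inequality $x_a\le\max(x_b,x_c)+k$, a negative probe has $l_b,l_c$ free and $h_a$ at cost $1-\lambda+\eta k$.

Suppose the system is solvable. Fixing a maximizer in each inequality leaves a system of difference constraints, so shortest paths give a solution in $[0,B]^r$. Put $f(l_a)=\eta x_a$ and $f(h_a)=1-\lambda+\eta x_a$. Probes of type 2 move, probes of type 3 take a free feature, and every error is at most $\lambda$.

Conversely, suppose every error is at most $\mu$. Type 1 gives $f(l_a)<1/2<f(h_a)$. Probes of type 2 must therefore move, and probes of type 3 must take a free feature. Setting $x_a=f(l_a)/\eta$, every inequality then holds with slack:
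$$x_a\le\max(x_b,x_c)+k+\tfrac1{r+1}.$$
Fix the maximizers. On each simple cycle of the resulting difference constraints, the integer $\sum k$ is at least $-r/(r+1)$, and hence nonnegative. The original system is therefore solvable. ∎

A recent preprint (OpenAI, 2026) gives a deterministic quasipolynomial-time algorithm for mean-payoff games. With that algorithm, our learner runs in quasipolynomial time for arbitrary rational costs on a finite feature set. None of our theorems depends on it.

## 7 Conclusion and Discussion

Minimax fair learning in the standard model can be done efficiently, without transparency or a learning oracle. The price is a factor proportional to the dimension and logarithmic in the optimal error, and we have determined it exactly. Below the resulting curve, the problem is NP-hard. Above it, the problem is polynomial for costs of polynomial precision, and equivalent to mean-payoff games for costs in binary.

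Our results assume known costs and allow the learner to use any classifier. They do not cover mixtures over a prescribed class, such as linear classifiers, or DSV's second objective of minimizing overall error among minimax fair classifiers. For separable costs with $\lambda\ge1/9$, we leave the exact curve open.

## A Missing Proofs of Section 5

### A.1 Proof of Theorem 5.2

We use the construction of Section 5.1. Choose an even $m\ge6$ with $5/m<\varphi(\lambda)-\mu$, and put
$$L=m,\qquad\eta=\frac1{2m^3},\qquad\zeta=m\eta,\qquad\beta_k=m-k\Big(\frac1m+2\zeta\Big),\qquad s_k=\min\Big(\frac12,\frac{\lambda m}k\Big).$$
Then $2k\zeta<1/m$ for $k\le m/2$, and
$$\frac2m\sum_{k=1}^{m/2}s_k\ge\varphi(\lambda)-\frac1m.\tag{6}$$

Fix a hyperedge and a stage $1\le j<m/2$, and let $r=\max(j-2,0)$. For every sequence of distinct colors $\tau,\tau_1,\dots,\tau_r,\tau_1',\dots,\tau_r'$, we create three groups.

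- **The frame.** Place $\bot$ at $0$ and $\top$ at $\beta_0$. For $1\le k\le r$, place $H(\tau_k,k)$ at $k$ and $H(\tau_k',m-k)$ at $\beta_k$. Negative agents of total mass $1/2$ sit at $0,\dots,r$, with mass $s_k$ at positions $k$ or higher. Positive agents of total mass $1/2$ sit at $\beta_0,\dots,\beta_r$, with mass $s_k$ at positions $\beta_k$ or lower.

- **The low test.** Start from the frame. Place $H(\tau,j)$ at $j$ and $H(\tau,m-j+1)$ at $j+1-(2j-1)/m$. Move negative mass $s_j$ from $r$ to $j$.

- **The high test.** Start from the frame. Place $H(\tau,m-j)$ at $\beta_j$ and $H(\tau,j)$ at $\beta^*=\beta_j-(1-2j/m-\eta)$. Move positive mass $s_j$ from $\beta_r$ to $\beta^*$.

No negative agent can afford a feature at $\beta^*$ or at any $\beta_k$.

**Yes instances.** Under the intended classifier, the utility of $\top$ exceeds $1-(k+1)/m$ for an agent at $\beta_k$. It exceeds $(j-1)/m$ for an agent at $\beta^*$. If $\tau_e$ is not among the group's colors, the error is zero. Otherwise there are four cases.

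1. $\tau_e=\tau_k$. Negative mass $s_k$ receives $k/m$. Every positive agent prefers $\top$.
2. $\tau_e=\tau_k'$. Positive agents to the right of $\beta_k$ prefer $\top$. The remaining positive mass $s_k$ receives at least $1-k/m$.
3. $\tau_e=\tau$ in a low test. Agents at $j$ face a tie, stay, and receive $j/m$. Positive agents can get $1-(j-1)/m$ for free. For $j=1$ this causes no loss, and for $j\ge2$ they prefer $\top$.
4. $\tau_e=\tau$ in a high test. Agents at $\beta^*$ gain $\eta$ by moving to $\beta_j$, so they receive at least $1-j/m$. The other positive agents prefer $\top$.

In each case all other agents have loss zero. Since $s_kk/m\le\lambda$ for every $k$, the error is at most $\lambda$.

**No instances.** Suppose every group has error at most $\mu$. We prove by induction on $j<m/2$ that every live color $\tau$ satisfies
$$F(\tau,j)>\frac jm-j\eta,\qquad F(\tau,m-j)>1-\frac jm-(j+1)\eta.\tag{7}$$
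For $j=0$ only the second inequality is needed, and it is part of (3). At stage $j\ge1$, consider the three groups built from $\tau$ and $2r$ other live colors.

*Losses at the frame positions.* A negative agent at $k\le r$ has loss at least $k/m-\zeta$, by induction. The same holds for a positive agent at $\beta_k$ with $1\le k\le r$. Indeed, her own feature has value greater than $1-k/m-\zeta$. By (3), every move to the right gives her utility less than $1-k/m+\eta-2\zeta$. She therefore takes a free feature, and by (3) all her free features have value less than $1-k/m+\eta$.

*If the first inequality of (7) fails.* Consider an agent at $j$ in the low test. All her free features have value at most $j/m-j\eta$. By induction, moving to $H(\tau,m-j+1)$ gives her strictly greater utility. She moves, and her loss is at least $1-j/m-\zeta$.

*If the first inequality holds and the second fails.* Consider an agent at $\beta^*$ in the high test. Staying gives her more than $j/m-j\eta$. Moving to $\beta_j$ gives at most $j/m-j\eta$. Moving further right gives less than $j/m+2\eta-2\zeta\le j/m-\zeta$, by (3). She takes a free feature, and her loss is at least $1-j/m-\zeta$.

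In either case, the tested group has error at least
$$\frac2m\sum_{k\le r}s_k+s_j\Big(1-\frac{2j}m\Big)-\zeta\ \ge\ \frac2m\sum_{k=1}^{m/2}s_k-\frac2m-\zeta\ \ge\ \varphi(\lambda)-\frac4m>\mu .$$
The first inequality uses that $s_k$ is nonincreasing and at most $1/2$. The second uses (6). This contradiction proves (7).

Finally, take the frame at stage $j=m/2-1$, for which $r=m/2-3$. Its error is at least
$$\frac2m\sum_{k\le r}s_k-\zeta\ge\varphi(\lambda)-\frac5m>\mu,$$
which is a contradiction. ∎

### A.2 Proof of Theorem 5.3

Take an instance of Theorem 2.6. The features are the triples $(v,\sigma,r)$ with $v$ a vertex, $\sigma\in\Sigma$ and $r\in\mathbb Z_L$.

For each hyperedge $e=(v_1,\dots,v_L)$, each map $\omega:\Sigma'\to\mathbb Z_L$ and each $y\in\{0,1\}$, create a probe with label $y$. Its free features are
$$\{(v_i,\sigma,r):\ \omega(\pi_{e,v_i}(\sigma))+r\equiv yi\pmod L\}.$$
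A deterministic classifier accepts the probe exactly when it accepts one of these features. The shift $r$ will spread the errors evenly over the groups.

**Yes instances.** Draw $r$ uniformly, and accept exactly the features $(v,\sigma(v),r)$. Every positive probe is accepted, because some $i$ is congruent to $\omega(\tau_e)+r$. Each negative probe is accepted with probability $1/L$.

**No instances.** Fix a deterministic classifier. Let $A_v$ be the set of colors $\sigma$ for which some $(v,\sigma,r)$ is accepted. For a hyperedge $e$, let $Q_i=\pi_{e,v_i}(A_{v_i})$. Let $\mathrm{adv}(e)$ be the acceptance probability of its positive probe minus that of its negative probe, over a uniform $\omega$. The average error over all probes is $\frac12-\frac12\mathbb E_e[\mathrm{adv}(e)]$.

Fix an integer $R$. Every hyperedge falls into at least one of four cases.

1. The sets $Q_i$ are pairwise disjoint. Subtracting $i$ from $\omega$ on each $Q_i$ is a bijection that turns positive acceptance into negative acceptance. Hence $\mathrm{adv}(e)=0$.
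2. Some $|Q_i|\ge R$. The negative probe is then rejected with probability at most $(1-1/L)^R$, which bounds $\mathrm{adv}(e)$.
3. Some $i$ has $|A_{v_i}|\ge R>|Q_i|$. Fix $R$ colors in each set $A_v$ of size at least $R$. Two of the colors fixed for $v_i$ collide on $e$. By smoothness, this case covers at most an $LR^2/J$ fraction of the hyperedges.
4. All $|A_{v_i}|<R$, and two of the sets $Q_i$ intersect. Color each vertex randomly from $A_v$, or arbitrarily if $A_v$ is empty. Two projections on $e$ then agree with probability at least $1/R^2$. This case therefore covers at most an $R^2\xi$ fraction.

It follows that
$$\mathbb E_e[\mathrm{adv}(e)]\le(1-1/L)^R+LR^2/J+R^2\xi.$$
Choose an even $L\ge1/\epsilon$, then $R$, and then $J$ and $\xi$, so that this is at most $2\epsilon$. Every deterministic classifier has average error at least $1/2-\epsilon$. By linearity, so does every transparent mixture, and hence some group has error at least $1/2-\epsilon$. ∎
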